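\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\F{\mathcal{F}}
\newcommand\di{\mathrm{d}}
\newcommand\cl{\,{:}\,}
\newcommand\poly{\operatorname{poly}}
\newcommand\ip[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf The query complexity of strongly log-concave mixtures with and without mode locations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to polynomial factors, how many density evaluations are needed to sample from a mixture whose components differ in scale and shape.
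The target is a sum of $L\ge2$ unnormalized densities on $\R^d$ whose potentials have curvature between $1$ and $\kappa\le d$, and only the sum can be evaluated.
If the modes of the components are only known to lie in a ball of radius $d^2$, the worst-case cost is $\kappa^{d/2}$.
If they are known exactly, it is $\rho^d$, where $\rho=(\kappa^{1/4}+\kappa^{-1/4})/2$.
These statements hold at constant accuracy, up to factors polynomial in $d$ and $L$, and they also hold for estimating the normalizing constant.
Simulated tempering attains both costs, and no algorithm that queries the density locally can improve on them, even with two components.
The cost becomes polynomial when the known modes are separated by a large multiple of $\sqrt{d\log\rho}+\sqrt{\log L}$, and the order of the first term is optimal.
The constant $\rho$ comes from a reverse H\"older inequality between a strongly log-concave density and a Gaussian centered at its mode.
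\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) with local moves is inefficient when the target distribution has several modes, and tempering is the standard remedy \citep{marinari1992,geyer1995}.
Tempering itself fails when the modes have different scales.
A mode that carries half of the target probability may then carry exponentially little at intermediate temperatures.
\citet{woodard2009a,woodard2009b} showed that this lack of \emph{persistence} causes torpid mixing.

A common response is to locate the modes by optimization and to build the sampler around them \citep{pompe2020,tawn2020,tawn2021}.
The modular simulated tempering algorithm of \citet{park2026} is of this kind.
It assigns a compartment to each mode, runs a constrained chain in each compartment at each temperature, and gives every such chain its own weight.
Park's experiments show a clear gain over other tempering methods when the scales differ.
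That paper ends by asking for a method that is efficient for a broad class of multimodal targets in high dimensions.

This raises two questions.
Is the cost of poor persistence a defect of tempering, or must every algorithm pay it?
And how much of it is removed by knowing where the modes are?
We answer both for mixtures of smooth, strongly log-concave densities, when the algorithm can evaluate the mixture but not its individual components.
Let the potentials of the components have curvature in $[1,\kappa]$, and put
\begin{equation}\label{eq:rho}
 \rho=\frac{\kappa^{1/4}+\kappa^{-1/4}}{2},\qquad \delta=\kappa^{1/4}-\kappa^{-1/4},\qquad\text{so that}\quad \rho^2=1+\frac{\delta^2}{4}.
\end{equation}
Our contributions are listed below.
Costs are stated up to polynomial factors, and the lower bounds assume $\kappa\le d$.
\begin{enumerate}
\item If the modes are unknown and lie in a ball of radius $d^2$, the query complexity is $\kappa^{d/2}$ (Theorem~\ref{thm:unknown}).
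Ordinary power tempering with explicit weights is optimal.
\item If the modes are known, the query complexity is $\rho^d$ (Theorem~\ref{thm:known}).
This is less than the square root of the previous cost, but it is still exponential for every fixed $\kappa>1$.
The hard targets have a single critical point, so partitioning the space into basins of attraction does not help.
\item If the known modes are separated, a tempering scheme with mode-dependent weights has polynomial cost.
For two components, the separation needed is of order $\sqrt{d\log\rho}$ whenever $\rho^d$ is superpolynomial (Theorem~\ref{thm:separated}).
\item We prove a reverse H\"older inequality that bounds the mass lost along the tempering path from a Gaussian to any such component with the same mode (Section~\ref{sec:holder}).
We combine it with a bound for simulated tempering that is linear in the inverse of the bottleneck mass (Section~\ref{sec:st}).
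The matching hard instances are built from a circular cone (Section~\ref{sec:hard}).
\end{enumerate}

\section{Query complexity of sampling from mixtures}\label{sec:main}

We say that $f:\R^d\to\R$ has curvature in $[m,M]$ if $f-m|x|^2/2$ and $M|x|^2/2-f$ are convex.
Let $\F_\kappa$ be the set of functions with curvature in $[1,\kappa]$.
Such a function has a Lipschitz gradient and a unique minimizer.
We write $\varphi_{a,b}$ for the density of $\mathcal N(a,b^{-1}I)$.
Throughout, $d\ge2$, the letters $c$ and $C$ denote positive absolute constants, and $\poly$ denotes a universal polynomial.

\begin{assum}\label{as:mix}
The unnormalized target is $\gamma=\sum_{i=1}^L\gamma_i$, where $\gamma_i=e^{-f_i}$ and $f_i\in\F_\kappa$.
The algorithm is given $d$, $L$ and $\kappa$.
\end{assum}

Put $Z=\int\gamma$, $\pi=\gamma/Z$, $Z_i=\int\gamma_i$, $\pi_i=\gamma_i/Z_i$ and $p_i=Z_i/Z$.
The weights $p_i$ are arbitrary.
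By the \emph{modes} we mean the minimizers $a_i$ of the $f_i$; these need not be local maxima of $\gamma$.
We compare two levels of knowledge about them.

\begin{assum}[Unknown modes]\label{as:unknown}
The algorithm is given $R\ge1$ such that $|a_i|\le R$ for every $i\in1\cl L$.
\end{assum}

\begin{assum}[Known modes]\label{as:known}
The algorithm is given $a_1,\dots,a_L$.
\end{assum}

A \emph{value query} at $x$ returns $\gamma(x)$.
A \emph{local query} returns the germ of $\gamma$ at $x$, and hence every derivative that exists there.
Algorithms may be adaptive and randomized, and their cost is the largest number of queries they make.
For $0<\varepsilon\le1/4$, \emph{sampling with accuracy $\varepsilon$} means returning a point whose law is within $\varepsilon$ of $\pi$ in total variation.
\emph{Integration with accuracy $\varepsilon$} means returning $\hat Z$ such that $|\hat Z/Z-1|\le\varepsilon$ with probability at least $1-\varepsilon$.

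\begin{theorem}\label{thm:unknown}
Consider the targets that satisfy Assumptions~\ref{as:mix} and \ref{as:unknown}.
\begin{enumerate}
\item[(a)] Sampling and integration with accuracy $\varepsilon$ can be done with $\poly(d,L,\kappa,R,1/\varepsilon)\,\kappa^{d/2}$ value queries.
\item[(b)] If $1\le\kappa\le d$, $L\ge2$ and $R\ge d^2$, each of the two tasks with accuracy $1/4$ requires at least $d^{-C}\kappa^{d/2}-1$ local queries.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:known}
Consider the targets that satisfy Assumptions~\ref{as:mix} and \ref{as:known}.
\begin{enumerate}
\item[(a)] Sampling and integration with accuracy $\varepsilon$ can be done with $\poly(d,L,\kappa,1/\varepsilon)\,\rho^{d}$ value queries.
\item[(b)] If $1\le\kappa\le d$ and $L\ge2$, each of the two tasks with accuracy $1/4$ requires at least $d^{-C}\rho^{d}-1$ local queries, even if all modes are at the origin.
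\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:separated}
Consider the targets that satisfy Assumptions~\ref{as:mix} and \ref{as:known} and have $|a_i-a_j|\ge\Delta$ for all $i\ne j$.
\begin{enumerate}
\item[(a)] If $\Delta\ge C\{\sqrt{d\log\rho}+\sqrt{\log(L/\varepsilon)}\}$, sampling and integration with accuracy $\varepsilon$ can be done with $\poly(d,L,\kappa,1/\varepsilon)$ value queries.
\item[(b)] If $1\le\kappa\le d$, $L=2$ and $\Delta\le c\sqrt{d\log\rho}$, sampling with accuracy $1/4$ requires at least $d^{-C}\rho^{d/4}-1$ local queries.
\end{enumerate}
\end{theorem}

Our algorithms use polynomially many operations on real numbers per query.
We have not optimized the polynomial factors.
Since $\rho=\cosh\{(\log\kappa)/4\}$, the first two theorems immediately locate the boundary of polynomial cost.

\begin{corollary}
Let $L=2$, $R=d^2$, $\varepsilon=1/4$ and $1\le\kappa=\kappa(d)\le d$.
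With unknown modes, sampling has query complexity polynomial in $d$ if and only if $\kappa-1=O(d^{-1}\log d)$.
With known modes, this holds if and only if $\kappa-1=O(\sqrt{d^{-1}\log d})$.
\end{corollary}

For $\kappa=2$ the two costs are about $1.414^d$ and $1.015^d$.
For $\kappa=100$ they are $10^d$ and about $1.739^d$.
\citet{park2026} measures heterogeneity by the ratio $v$ of the volumes of two modes, which corresponds to $v=\kappa^{d/2}$.
In these terms the worst-case cost is $v$ without the modes and $\cosh^d\{(\log v)/(2d)\}\le\exp\{(\log v)^2/(8d)\}$ with them.

Sections~\ref{sec:holder}--\ref{sec:hard} describe the ingredients.
All proofs are given in the supplementary material that follows the conclusion.

\subsection{Comparison with other results on multimodal sampling}

\citet{ge2018} proved that simulated tempering has polynomial cost for mixtures of translates of a single strongly log-concave density.
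They also proved an exponential query lower bound for perturbed mixtures of two Gaussians with different variances and an unknown center.
Theorem~\ref{thm:unknown}(b) uses their idea of hiding one component beneath another.
What is new in Theorem~\ref{thm:unknown} is the exact base of the exponential and the matching algorithm.
Their construction gives no lower bound once the centers are known.
For general smooth targets with bounded second moment, \citet{he2025} determined the query complexity up to a constant factor in the exponent.

The closest work with known modes is that of \citet{lee2025}.
They prove a polynomial bound for a reweighted version of the sampler of \citet{tawn2021}, assuming that each component keeps a significant share of the mass when the target is tilted toward its own starting point.
Theorem~\ref{thm:known}(b) shows that some additional assumption is unavoidable, and Theorem~\ref{thm:known}(a) gives the optimal cost without one.
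Theorem~\ref{thm:separated}(a) rests on verifying a condition of their type from separation alone.
By way of contrast, a single component with $\kappa=2$, a twice differentiable potential and a known mode can be sampled with $d^{o(1)}$ first-order queries \citep{openai2026}.

Our analysis of simulated tempering follows the decomposition approach \citep{madras2002,ge2018,qin2026}.
The idea of requiring mixing only on a good part of the state space is taken from \citet{lee2025}.
The use of a time average to make the Dirichlet form small follows \citet{liu2024}.
To match the lower bounds, we need these arguments in a form that loses only one power of the bottleneck mass.

\section{A reverse H\"older inequality for the tempering path}\label{sec:holder}

For probability densities $\mu$ and $q$, H\"older's inequality gives $\int\mu^\theta q^{1-\theta}\le1$ for $0\le\theta\le1$.
Along the geometric path from $q$ to a normalized mixture, the total mass is therefore at most one.
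To control persistence, it is enough to bound the mass of each component from below.

\begin{prop}\label{prop:holder}
Let $\mu\propto e^{-f}$ be a probability density, where $f\in\F_\kappa$ has minimizer $a$, and let $q=\varphi_{a,\sqrt\kappa}$.
Then for every $\theta\in[0,1]$,
\[
 \int\mu^\theta q^{1-\theta}\ \ge\ \{1+\theta(1-\theta)\delta^2\}^{-d/2}\ \ge\ \rho^{-d}.
\]
\end{prop}

The base $\rho$ cannot be reduced, since a smaller base would lead to an algorithm that contradicts Theorem~\ref{thm:known}(b).
The spherical Gaussians $\varphi_{a,1}$ and $\varphi_{a,\kappa}$ give only $\rho^{-d/2}$ at $\theta=1/2$.
In the extremal example of Section~\ref{sec:hard}, the bulk of $\mu$ is displaced from its mode.

\section{Simulated tempering with optimal cost}\label{sec:st}

Consider levels $\ell\in0\cl K$ with positive integrable functions $\Gamma_\ell$ that can be evaluated.
The base $\Gamma_0=q$ is a probability density from which we can draw directly.
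Each level $\ell\ge1$ also has a scale $s_\ell>0$.

\begin{algo}[One run]\label{alg:run}
Start at level $\ell=0$ with $x\sim q$.
Draw a number of steps uniformly from $0\cl(T-1)$, perform them, and return $(\ell,x)$.
A step is one of the following.
\begin{itemize}
\item With probability $1/2$, do nothing.
\item With probability $1/4$, make a state move.
If $\ell=0$, redraw $x$ from $q$.
Otherwise make a random walk Metropolis step for $\Gamma_\ell$ with Gaussian increments of covariance $(\kappa s_\ell d)^{-1}I$.
\item With probability $1/4$, propose $\ell'$ uniformly from $0\cl K$ and accept it with probability $\min\{1,\Gamma_{\ell'}(x)/\Gamma_\ell(x)\}$.
\end{itemize}
\end{algo}

Write $h_\ell(x)\Gamma_\ell(x)$ for the density of the output at $(\ell,x)$.
A \emph{piece} of level $\ell\ge1$ is a function $\lambda\le\Gamma_\ell$ such that $-s_\ell^{-1}\log\lambda\in\F_\kappa$.
We call it \emph{$\alpha$-connected} if there is a sequence $q=\lambda_0,\lambda_1,\dots,\lambda_m=\lambda$ in which $\lambda_1,\dots,\lambda_m$ are pieces of distinct levels and
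\[
 \int\min(\lambda_{k-1},\lambda_k)\ge\alpha,\qquad k\in1\cl m.
\]

\begin{prop}\label{prop:run}
We always have $0\le h_\ell\le1$.
Suppose in addition that $\sum_{\ell\ge1}\int\Gamma_\ell\le\eta$ and
\begin{equation}\label{eq:T}
 T\ge\frac{CK^2(\kappa d+K)}{\alpha\eta^2}.
\end{equation}
Then every $\alpha$-connected piece $\lambda$ of level $\ell$ satisfies $\int h_\ell\lambda\ge(1-2\eta)\int\lambda$.
\end{prop}

The first assertion says that a run never overrepresents any region, however poorly the weights are chosen.
We may therefore try several choices of weights and keep the one that finds the most mass.

\subsection{Choice of temperature levels and mixture weights}

Let $\eta=\varepsilon/20$ and $w=\eta/(KL)$, and let $\bar Z$ be a guess for $Z$.
In both constructions below, the last level is $\Gamma_K=w\gamma/\bar Z$.

\emph{Unknown modes.}
Let $\beta_k=(1+1/d)^{k-K}$ for $k\in1\cl K$, where $K$ is the smallest positive integer for which $\beta_1\le1/(\kappa R^2)$.
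Put $N_\beta=\int\varphi_{0,1}^\beta$ and
\begin{equation}\label{eq:lev-unknown}
 q=\varphi_{0,\kappa\beta_1},\qquad \Gamma_k=\frac{w}{N_{\beta_k}}\Big(\frac{\gamma}{\bar Z}\Big)^{\beta_k},\qquad s_k=\beta_k .
\end{equation}

\emph{Known modes.}
Let $n=\lceil\kappa d\rceil$, $\theta_k=k/n$ and $q_j=\varphi_{a_j,\sqrt\kappa}$.
Between the base and the last level we use one level for each $k\in0\cl(n-1)$ and $j\in1\cl L$:
\begin{equation}\label{eq:lev-known}
 q=\frac1L\sum_{j=1}^Lq_j,\qquad \Gamma_{k,j}=w\Big(\frac{\gamma}{\bar Z}\Big)^{\theta_k}q_j^{1-\theta_k}.
\end{equation}
Thus $K=Ln+1$. All scales are equal to one.

\begin{prop}\label{prop:levels}
Let $B=\kappa^{d/2}$ for the levels \eqref{eq:lev-unknown} and $B=\rho^d$ for the levels \eqref{eq:lev-known}.
If $Z\le\bar Z\le2Z$, then $\sum_{\ell\ge1}\int\Gamma_\ell\le\eta$, and each $w\gamma_i/\bar Z$ is a $wp_i/(20B)$-connected piece of level $K$.
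\end{prop}

The curvature bounds give $(2\pi/\kappa)^{d/2}\gamma_i(a_i)\le Z_i\le(2\pi)^{d/2}\gamma_i(a_i)$.
Hence we can compute a number $Z_+$ with $Z\le Z_+\le DZ$, by taking
\begin{equation}\label{eq:range}
\begin{aligned}
 Z_+&=(2\pi)^{d/2}e^{\kappa R^2/2}\gamma(0), & D&=\kappa^{d/2}e^{\kappa R^2/2} &&\text{(unknown modes)},\\
 Z_+&=(2\pi)^{d/2}\textstyle\sum_j\gamma(a_j), & D&=L\kappa^{d/2} &&\text{(known modes)}.
\end{aligned}
\end{equation}

\begin{algo}[Sampling and integration]\label{alg:main}
Choose $T$ by \eqref{eq:T} with $\alpha=w\eta/(20LB)$.
\begin{enumerate}
\item For each guess $\bar Z=2^{-m}Z_+$, $m\in0\cl\lceil\log_2D\rceil$, estimate by independent runs the probability $P$ that Algorithm~\ref{alg:run} ends at level $K$.
Use enough runs that, with probability at least $1-\eta$, all estimates satisfy $|\hat P-P|\le\eta w$.
\item Among the guesses with $\hat P\ge w/4$, select the one that maximizes $\hat Z=\hat P\bar Z/w$.
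Return this $\hat Z$.
\item With the selected guess, make up to $\lceil5/(w\eta)\rceil$ new runs.
Return the first output at level $K$.
\end{enumerate}
If a step cannot be completed, return arbitrary values.
\end{algo}

\subsection{Tuning of weights for separated modes}

When the modes are far apart, no component can mask another along the latter's own tempering path.
For this purpose we use the narrower references $\varphi_{a_j,\kappa}$.
Let $A_1,\dots,A_L$ be the Voronoi cells of the modes.

\begin{prop}\label{prop:sep}
Under the hypothesis of Theorem~\ref{thm:separated}(a), we have $\pi_j(A_j)\ge1-\eta$ for every $j$, and
\[
 \int\gamma_j^\theta\,\varphi_{a_j,\kappa}^{1-\theta}\ \ge\ \frac{p_j}{L}\int\gamma^\theta\,\varphi_{a_j,\kappa}^{1-\theta},\qquad 0\le\theta\le1 .
\]
\end{prop}

The loss of mass at intermediate temperatures can then be undone by weights $w_{k,j}$ that depend on both the level and the mode, as in \citet{park2026}.
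The following scheme differs from Park's algorithm in that its chains are unconstrained.
The compartments serve only to avoid counting a region twice.

\begin{algo}[Separated modes]\label{alg:sep}
Let $n=\lceil\kappa d\rceil$, $\theta_k=k/n$ and $\tau=\eta^2/(16nL^2)$.
Choose $T$ by \eqref{eq:T} with $K=n$ and $\alpha=e^{-2}\tau\eta/L^2$.
Ladder $j$ has base $\varphi_{a_j,\kappa}$ and levels $w_{k,j}\gamma^{\theta_k}\varphi_{a_j,\kappa}^{1-\theta_k}$, $k\in1\cl n$, all of scale one.
\begin{enumerate}
\item For each $j$, and for $k=1,\dots,n$ in turn, start from $w_{k,j}=(\eta/n)Z_+^{-\theta_k}$.
Estimate to within $\tau$ the probability that a run on levels $0\cl k$ ends at level $k$.
Double $w_{k,j}$ and repeat until the estimate is at least $2\tau$.
Discard the ladder if this takes more than $\lceil\log_2(L^2\kappa^d/\eta)\rceil$ doublings.
\item Let $S=\sum_j1/w_{n,j}$, summed over the remaining ladders.
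In a trial, choose ladder $j$ with probability $1/(Sw_{n,j})$, make one run, and accept its output if it is at level $n$ and in $A_j$.
\item Make polynomially many trials.
Return the first accepted point, and estimate $Z$ by $S$ times the acceptance frequency.
\end{enumerate}
\end{algo}

\section{Hard instances}\label{sec:hard}

In this section $\kappa\le d$, and $d$ exceeds a sufficiently large absolute constant.
Each hard instance consists of a fixed density $G$, the mask, and a hidden density $H$ that depends on a random direction.
An exact evaluation of $G+H$ would reveal $H$ even where it is tiny.
We therefore subtract $H$ from the mask in that region.

\begin{prop}\label{prop:mask}
Let $G$ and $H$ be probability densities whose modes have norm at most $d^2$.
Suppose that $-\log G$ has curvature in $[1+1/d,\kappa-1/d]$ and that $-\log H\in\F_\kappa$.
Define the visible set
\[
 V=\{x: d^9(1+|x|^2)H(x)\ge G(x)\}.
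\]
There is a function $\gamma_1$ such that $-\log\gamma_1\in\F_\kappa$,
\[
 0.99\,G\le\gamma_1\le G,\qquad |\nabla\log(\gamma_1/G)|\le d^{-2},\qquad \gamma_1+H=G\ \text{ outside }V .
\]
Moreover, $\gamma_1(x)$ is a fixed smooth function of $G(x)$, $H(x)$ and $|x|^2$, and $\int_VH\ge0.99$.
\end{prop}

An algorithm must find $V$ before it can distinguish $\gamma_1+H$ from $G$.
When the modes are unknown, we take $H$ to be a distant narrow Gaussian.
When they are known, we keep the mode of $H$ at the origin and move its bulk instead.

Write $x=(\xi,y)\in\R\times\R^{d-1}$.
For a unit vector $u\in\R^{d-1}$, let $\mathcal C_u\subset\R^{d-1}$ be the circular cone with axis $u$ and half-angle $\phi_0=\arctan(\kappa^{-1/4})$.
Define
\begin{equation}\label{eq:cone}
 f_u(y)=\frac{|y|^2}{2}+\frac{\kappa-1}{2}\operatorname{dist}(y,\mathcal C_u)^2,\qquad H_u(\xi,y)\propto\exp\Big\{-\frac{\kappa\xi^2}{2}-f_u(y)\Big\}.
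\end{equation}
Half the squared distance to a closed convex set has curvature in $[0,1]$, so $-\log H_u\in\F_\kappa$, with mode zero.
If $\phi$ is the angle between $y$ and $u$, then $f_u(y)=A(\phi)|y|^2/2$ for the nondecreasing function
\[
 A(\phi)=1+(\kappa-1)\sin^2\big(\min\{(\phi-\phi_0)_+,\pi/2\}\big).
\]
Put $s=|y|\cos\phi$ and $r=|y|\sin\phi$.
The angle $\phi_0$ is chosen so that, for $0\le\phi\le\pi/2$,
\begin{equation}\label{eq:shear}
 2f_u(y)\ \le\ s^2+r^2+(\sqrt\kappa-1)(\kappa^{1/4}r-s)^2\ =\ \sqrt\kappa\,\{r^2+(s-\delta r)^2\},
\end{equation}
with equality when $\phi\ge\phi_0$.
The right side is obtained from $\sqrt\kappa|y|^2$ by the volume-preserving shear $s\mapsto s-\delta r$.
It falls below $\sqrt\kappa|y|^2$ only where $s>\delta r/2$, that is, in a cone with $\sin\phi<1/\rho$.
This cone contains a fraction of about $\rho^{-d}$ of all directions, which explains the exponent.

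\begin{prop}\label{prop:cone}
Let $G$ be a mask as in Proposition~\ref{prop:mask} that depends only on $(\xi,|y|)$.
Suppose that $G\ge\lambda\varphi_{0,b}$ for numbers $\lambda>0$ and $1\le b\le\kappa-1/d$ satisfying
\begin{equation}\label{eq:margin}
 \lambda\,(b/\sqrt\kappa)^{(d-1)/2}\ge d^{12}.
\end{equation}
Apply Proposition~\ref{prop:mask} with $H=H_u$.
Then the mode of $\gamma_1$ does not depend on $u$, and every point of $V$ has $y\ne0$ and $A(\phi)<b+1/d$.
\end{prop}

\section{Conclusion}

For mixtures with curvature in $[1,\kappa]$ and $\kappa\le d$, the worst-case bottleneck of a well-chosen tempering path equals the query complexity up to polynomial factors.
Knowledge of the modes reduces this cost from $\kappa^{d/2}$ to $\rho^d$.
Mode-dependent weights make it polynomial when the modes are separated by a large multiple of $\sqrt{d\log\rho}+\sqrt{\log(L/\varepsilon)}$.
When $\rho^d$ is superpolynomial, no method does so at a separation that is a small multiple of $\sqrt{d\log\rho}$.

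These are worst-case statements about algorithms that see only the sum of the components.
They do not limit methods that have a formula for each component or that exploit an exact parametric form.
Two natural questions remain open: the sharp constant in the separation threshold, and the exact exponent when the modes are known to within a fixed multiple of $\sqrt d$.

\section*{Supplementary material: proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

We use the following published results.
\begin{enumerate}
\item[(R1)] \emph{The Pr\'ekopa--Leindler inequality} \citep{prekopa1973}.
Let $0<\theta<1$.
If nonnegative measurable functions satisfy $F(\theta y+(1-\theta)y')\ge F_1(y)^\theta F_2(y')^{1-\theta}$ for all $y,y'$, then $\int F\ge(\int F_1)^\theta(\int F_2)^{1-\theta}$.
\item[(R2)] \emph{The contraction theorem} \citep{caffarelli2000}.
If $f-|x|^2/2$ is convex, the probability density $\mu\propto e^{-f}$ is the image of $\varphi_{0,1}$ under a $1$-Lipschitz map.
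By Gaussian concentration, it follows that $\E_\mu e^{\ip{v}{X-\E_\mu X}}\le e^{|v|^2/2}$ for all $v$.
\item[(R3)] \emph{The spectral gap of random walk Metropolis} \citep[Theorem~1 and the remark after it]{andrieu2024}.
If $f$ has curvature in $[m,M]$ with $m>0$, the chain for $e^{-f}$ with Gaussian increments of covariance $(Md)^{-1}I$ has spectral gap at least $cm/(Md)$.
\end{enumerate}

\subsection{The reverse H\"older inequality}

\begin{proof}[Proof of Proposition~\ref{prop:holder}]
We may assume that $a=0$, $f(0)=0$, $\kappa>1$ and $0<\theta<1$.
Put $b=\sqrt\kappa$, $g(x)=b|x|^2/2$ and $\Lambda=\kappa-1$.
Define $\sigma>0$ and $r\ge1$ by
\[
 \sigma r=\theta+(1-\theta)b,\qquad \sigma/r=\theta+(1-\theta)/b .
\]
Then $\sigma^2=1+\theta(1-\theta)\delta^2$.
We claim that
\begin{equation}\label{eq:pointwise}
 \theta f(y)+(1-\theta)g(y')\ \ge\ \theta f(x)+(1-\theta)g(x)\qquad\text{whenever}\quad\theta y+(1-\theta)y'=\sigma x .
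\end{equation}
Given the claim, (R1) with $F(\sigma x)=e^{-\theta f(x)-(1-\theta)g(x)}$ yields
\[
 \sigma^d\int e^{-\theta f-(1-\theta)g}\ge\Big(\int e^{-f}\Big)^\theta\Big(\int e^{-g}\Big)^{1-\theta}.
\]
This is the first inequality of the proposition.
The second follows from \eqref{eq:rho}.

To prove \eqref{eq:pointwise}, let $h=f-|\cdot|^2/2$.
This function has curvature in $[0,\Lambda]$ and satisfies $0\le h\le\Lambda|\cdot|^2/2$.
Its convex conjugate $h^*$ is $\Lambda^{-1}$-strongly convex.
Therefore
\[
 \psi(v)=\Lambda^{-1}h^*(\Lambda v)-|v|^2/2
\]
is convex, takes values in $[0,\infty]$, and vanishes at zero.
The Fenchel--Young inequality reads
\[
 h(y)\ge\Lambda\{\ip{v}{y}-|v|^2/2-\psi(v)\},
\]
with equality when $\Lambda v=\nabla h(y)$.
Fix $v=\nabla h(x)/\Lambda$.
Use the equality at $(x,v)$, the inequality at $(y,v/r)$, and the bound $\psi(v/r)\le\psi(v)$.
This gives
\begin{equation}\label{eq:h}
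 h(y)-h(x)\ge\Lambda\Big\{\frac{\ip vy}{r}-\frac{|v|^2}{2r^2}-\ip vx+\frac{|v|^2}{2}\Big\}.
\end{equation}
Now let $x_1=x-v$ and define
\[
 p=x+\Lambda v=x_1+\kappa v,\qquad y_0=rx_1+\frac vr,\qquad z=y_0+\frac{\Lambda v}{r}=rx_1+\frac{\kappa v}{r}.
\]
Add to \eqref{eq:h} the inequality $|y|^2/2-|x|^2/2\ge\ip{y_0}{y}-|y_0|^2/2-|x|^2/2$.
Since
\[
 |y_0|^2+\frac{\Lambda|v|^2}{r^2}=\ip{z}{y_0}-\Lambda\ip{v}{x_1},\qquad
 |x|^2+2\Lambda\ip vx-\Lambda|v|^2=\ip xp+\Lambda\ip{v}{x_1},
\]
the terms in $\ip v{x_1}$ cancel, and we obtain
\begin{equation}\label{eq:f}
 f(y)-f(x)\ge\ip zy-\tfrac12\ip z{y_0}-\tfrac12\ip xp .
\end{equation}
We also have $g(y')\ge\ip z{y'}-|z|^2/(2b)$.
Comparing the coefficients of $x_1$ and $v$, and using $\kappa=b^2$, gives the identities
\[
 \theta y_0+(1-\theta)z/b=\sigma x,\qquad \sigma z=\theta p+(1-\theta)bx .
\]
Consequently
\[
 \theta\{f(y)-f(x)\}+(1-\theta)g(y')\ \ge\ \ip z{\sigma x}-\tfrac12\ip z{\sigma x}-\tfrac\theta2\ip xp\ =\ (1-\theta)g(x),
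\]
which is \eqref{eq:pointwise}.
\end{proof}

\subsection{One run of simulated tempering}

\begin{proof}[Proof of Proposition~\ref{prop:run}]
Let $\Gamma$ be the finite measure with density $\Gamma_\ell(x)$ at $(\ell,x)$, and take inner products in $L^2(\Gamma)$.
The kernel $M$ of one step is reversible with respect to $\Gamma$.
It is positive semidefinite because it holds with probability $1/2$.
The initial law has density $h^0=\mathbf 1[\ell=0]$ with respect to $\Gamma$.
Hence $h=T^{-1}\sum_{t=0}^{T-1}M^th^0$, and $0\le h\le1$.

For the second assertion, the Dirichlet form of $h$ satisfies
\begin{equation}\label{eq:energy}
 \mathcal E:=\ip{h}{(I-M)h}=\frac1T\ip{h}{h^0-M^Th^0}\le\frac1T .
\end{equation}
Each $M^t$ is positive semidefinite and fixes constants.
Separating the constant part of $h^0$ therefore gives
\begin{equation}\label{eq:base}
 \int h_0q=\ip{h^0}{h}\ge\frac{\ip{h^0}{1}^2}{\ip11}\ge\frac1{1+\eta}\ge1-\eta .
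\end{equation}
Written out,
\[
 4\mathcal E=\operatorname{Var}_q(h_0)+\sum_{\ell\ge1}\mathcal E_\ell+\frac1{K+1}\sum_{\ell<\ell'}\int\min(\Gamma_\ell,\Gamma_{\ell'})(h_\ell-h_{\ell'})^2,
\]
where
\[
 \mathcal E_\ell=\frac12\iint\min\{\Gamma_\ell(x),\Gamma_\ell(y)\}\,\varphi_{x,\kappa s_\ell d}(y)\,\{h_\ell(x)-h_\ell(y)\}^2\,\di x\,\di y .
\]
Let $q=\lambda_0,\dots,\lambda_m=\lambda$ be a connecting sequence, at levels $\ell_0=0,\ell_1,\dots,\ell_m$.
Put $\bar h_k=\int h_{\ell_k}\lambda_k/\int\lambda_k$.
Replacing $\Gamma_{\ell_k}$ by $\lambda_k$ can only decrease $\mathcal E_{\ell_k}$, so (R3) gives
\[
 \int\lambda_k(h_{\ell_k}-\bar h_k)^2\le C\kappa d\,\mathcal E
\]
for $k\ge1$.
The same bound holds for $k=0$, because $\operatorname{Var}_q(h_0)\le4\mathcal E$.
Write
\[
 \bar h_k-\bar h_{k-1}=(\bar h_k-h_{\ell_k})+(h_{\ell_k}-h_{\ell_{k-1}})+(h_{\ell_{k-1}}-\bar h_{k-1}),
\]
square, and integrate against $\min(\lambda_{k-1},\lambda_k)$.
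This gives $\alpha(\bar h_k-\bar h_{k-1})^2\le C(\kappa d+K)\mathcal E$.
Since $m\le K$, it follows from \eqref{eq:T} and \eqref{eq:energy} that $|\bar h_m-\bar h_0|\le\eta$.
By \eqref{eq:base}, $\bar h_m\ge1-2\eta$.
\end{proof}

\subsection{The upper bounds in Theorems~\ref{thm:unknown} and \ref{thm:known}}

\begin{lemma}\label{lem:overlap}
Let $1\le b\le\kappa$, $n=\lceil\kappa d\rceil$ and $\mu_k=\pi_i^{k/n}\varphi_{a_i,b}^{1-k/n}$ for $k\in0\cl n$.
If $|k-k'|=1$, then $\int\min(\mu_k,\mu_{k'})\ge e^{-2}\max(\int\mu_k,\int\mu_{k'})$.
\end{lemma}

\begin{proof}
Take $a_i=0$ and write $\mu_k=\mu_k(0)e^{-U_k}$.
Then $U_k$ is convex, $U_k(0)=0$ and $U_k\ge|x|^2/2$.
Both $\pi_i(0)$ and $\varphi_{0,b}(0)$ lie between $(2\pi)^{-d/2}$ and $(\kappa/2\pi)^{d/2}$, so $\mu_{k'}(0)/\mu_k(0)\ge\kappa^{-d/(2n)}\ge e^{-1}$.
Also
\[
 U_{k'}(x)\le U_k(x)+\frac{\kappa|x|^2}{2n}\le(1+1/d)\,U_k(x)\le U_k\big((1+1/d)x\big),
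\]
where the last step uses convexity.
Thus $\min\{\mu_k(x),\mu_{k'}(x)\}\ge e^{-1}\mu_k((1+1/d)x)$.
Integrate, and then exchange $k$ and $k'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:levels}]
In each construction we obtain pieces by replacing $\gamma$ with $\gamma_i$.
We use repeatedly that $(Z_i/\bar Z)^\theta\ge p_i/2$ for $0\le\theta\le1$.

\emph{Known modes.}
By H\"older's inequality, every level other than the base has mass at most $w$.
Consider the sequence that consists of $q$ followed by the pieces
\[
 w(Z_i/\bar Z)^{\theta_k}\pi_i^{\theta_k}q_i^{1-\theta_k},\qquad k\in0\cl n .
\]
The first overlap is $w$, since $wq_i\le q$.
By Lemma~\ref{lem:overlap} and Proposition~\ref{prop:holder}, each later overlap is at least $(wp_i/2)e^{-2}\rho^{-d}\ge wp_i/(20\rho^d)$.

\emph{Unknown modes.}
Let $\Phi$ be a $1$-Lipschitz map that sends $\varphi_{0,1}$ to $\pi_i$, as in (R2).
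It maps each ball around $x$ into the ball of the same radius around $\Phi(x)$.
Both densities are continuous, so $\pi_i(\Phi(x))\ge\varphi_{0,1}(x)$.
For $0<\beta\le1$ it follows that
\[
 \int\pi_i^\beta=\int\pi_i(\Phi(x))^{\beta-1}\varphi_{0,1}(x)\,\di x\le N_\beta .
\]
Since $(\gamma/\bar Z)^\beta\le\sum_i\pi_i^\beta$, every level other than the base has mass at most $wL=\eta/K$.

Next, $\pi_i(x)\ge(2\pi)^{-d/2}e^{-\kappa|x-a_i|^2/2}$ and $N_\beta=(2\pi)^{-\beta d/2}(2\pi/\beta)^{d/2}$.
The piece of level $k$ therefore satisfies
\[
 \frac w{N_{\beta_k}}\Big(\frac{\gamma_i}{\bar Z}\Big)^{\beta_k}\ge\frac{wp_i}{2}\,\kappa^{-d/2}\,\varphi_{a_i,\kappa\beta_k}.
\]
We have $\varphi_{a_i,\kappa\beta_k}\ge e^{-1/2}\varphi_{a_i,\kappa\beta_{k+1}}$.
Moreover $\int\min(q,\varphi_{a_i,\kappa\beta_1})\ge1/2$, because the two means differ by at most one standard deviation.
All overlaps are thus at least $wp_i\kappa^{-d/2}/4$.
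\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:unknown}(a) and \ref{thm:known}(a)]
Algorithm~\ref{alg:main} tries polynomially many guesses.
By Hoeffding's inequality it needs polynomially many runs for each.
The length of a run is $B$ times a polynomial, so the cost is as stated.
We now work on the event that all estimates in step~1 are accurate.

For any guess, put $\nu=h_K\gamma$.
Then $\nu\le\gamma$ and $\int\nu=P\bar Z/w$.
An output at level $K$ has density proportional to $\nu$.
If $\hat P\ge w/4$, then $|\int\nu-\hat Z|\le4\eta\hat Z$.

One guess lies in $[Z,2Z]$.
For that guess, Propositions~\ref{prop:run} and \ref{prop:levels} apply to every component with $p_i\ge\eta/L$.
The other components have total weight at most $\eta$, so $\int\nu\ge(1-3\eta)Z$.
This guess has $\hat P\ge(1-3\eta)w/2-\eta w\ge w/4$ and $\hat Z\ge(1-7\eta)Z$.

The selected guess therefore satisfies
\[
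 (1-7\eta)Z\le\hat Z\le\frac{Z}{1-4\eta},\qquad \int\nu\ge(1-11\eta)Z .
\]
Both $\pi$ and $\nu/\int\nu$ dominate $\nu/Z$, so their total variation distance is at most $11\eta$.
Since $P\ge w/5$, step~3 fails with probability at most $\eta$.
The total sampling error is at most $13\eta<\varepsilon$.
\end{proof}

\subsection{The upper bound for separated modes}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Up to absolute constants, $\log\rho$ is $(\kappa-1)^2$ for $\kappa\le2$ and $\log\kappa$ for $\kappa\ge2$.

Let $X\sim\pi_i$ have mean $\bar x_i$.
Integration by parts gives $\E\nabla f_i(X)=0$ and
\[
 \E|X-a_i|^2\le\E\ip{X-a_i}{\nabla f_i(X)}=d .
\]
The curvature bounds imply $|\nabla f_i(x)-\tfrac{\kappa+1}2(x-a_i)|\le\tfrac{\kappa-1}2|x-a_i|$.
Taking expectations,
\begin{equation}\label{eq:mean}
 |\bar x_i-a_i|\le\frac{\kappa-1}{\kappa+1}\sqrt d\le C\sqrt{d\log\rho}.
\end{equation}
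If the constant in the hypothesis is large enough, the right side is at most $\Delta/4$.
Then $\bar x_j$ is at distance at least $\Delta/4$ from each hyperplane bounding $A_j$.
By (R2), $\pi_j(A_j^c)\le Le^{-\Delta^2/32}\le\eta$.

For the second assertion we may assume $0<\theta<1$.
Put
\[
 I_{ij}=\int\pi_i^\theta\varphi_{a_j,\kappa}^{1-\theta},\qquad \omega=\Big\{\frac1\theta+\frac1{(1-\theta)\kappa}\Big\}^{-1}\ge\theta(1-\theta).
\]
For every vector $v$, H\"older's inequality and (R2) give
\[
 I_{ij}\le\Big(\int e^{\ip vx/\theta}\pi_i\Big)^{\theta}\Big(\int e^{-\ip vx/(1-\theta)}\varphi_{a_j,\kappa}\Big)^{1-\theta}\le\exp\Big\{\ip v{\bar x_i-a_j}+\frac{|v|^2}{2\omega}\Big\}.
\]
Optimizing over $v$ and using \eqref{eq:mean}, we get $I_{ij}\le e^{-\omega\Delta^2/4}$ for $i\ne j$.

We next show that $-\log I_{jj}\le C\omega d\log\rho$.
Since $\F_\kappa\subset\F_{\kappa^2}$, Proposition~\ref{prop:holder} with $\kappa^2$ in place of $\kappa$ gives
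\[
 -\log I_{jj}\le\frac d2\log\Big\{1+\theta(1-\theta)\frac{(\kappa-1)^2}{\kappa}\Big\}.
\]
This suffices when $\kappa\le2$.
When $\kappa>2$ and $\theta>1/2$, put $s=(1-\theta)\kappa$.
The right side is then at most $(d/2)\log(1+s)\le Cd\min(s,1)\log\kappa$, while $\omega\ge\min(s,1)/4$.
When $\kappa>2$ and $\theta\le1/2$, we use instead the pointwise bound $\pi_j\ge\kappa^{-d/2}\varphi_{a_j,\kappa}$.
It gives $-\log I_{jj}\le(\theta d/2)\log\kappa$, while $\omega\ge\theta/2$.

Under the separation hypothesis we thus have $I_{ij}\le I_{jj}$ for all $i$.
Hence
\[
 \int\gamma^\theta\varphi_{a_j,\kappa}^{1-\theta}\le\sum_iZ_i^\theta I_{ij}\le LZ^\theta I_{jj}\le\frac L{p_j}Z_j^\theta I_{jj}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separated}(a)]
Step~1 of Algorithm~\ref{alg:sep} makes polynomially many estimates, and $T$ is polynomial.
At polynomial cost, all the estimates are accurate with probability at least $1-\eta$.
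We work on this event.

Call $j$ relevant if $p_j\ge\eta/L$, and fix such a $j$.
At each level of ladder $j$, consider the piece obtained by replacing $\gamma$ with $\gamma_j$.
By Proposition~\ref{prop:sep}, it carries at least a fraction $\eta/L^2$ of the mass of that level.
We show by induction on $k$ that the tuning of level $k$ stops with a mass in $[\tau,\eta/n]$.

The initial mass is at most $\eta/n$, by H\"older's inequality.
It is at least $(\eta/n)\,\eta L^{-2}\kappa^{-d}$, by \eqref{eq:range} and the bound $\pi_j\ge\kappa^{-d/2}\varphi_{a_j,\kappa}$.
Unless the tuning stops earlier, the mass therefore enters $(\eta/(2n),\eta/n]$ within the permitted number of doublings.
At that moment the levels $1\cl k$ have total mass at most $\eta$, and each of their pieces has mass at least $\tau\eta/L^2$.
By Lemma~\ref{lem:overlap}, consecutive members of the sequence formed by the base and these pieces overlap in at least $e^{-2}$ times the smaller of their masses.
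So the piece of level $k$ is $\alpha$-connected, and its mass is at least $8\tau$.
By Proposition~\ref{prop:run}, a run ends at level $k$ with probability at least $4\tau$, and the tuning stops.

Conversely, whenever the tuning stops, a run ends at level $k$ with probability at least $\tau$.
Since $h\le1$, the level then has mass at least $\tau$.
This completes the induction.
The last observation holds for every retained ladder, relevant or not.
It gives $w_{n,j}Z\ge\tau$, and hence $S\le LZ/\tau$.

Let $h^{(j)}$ be the function $h_n$ for ladder $j$.
Put $\nu=\sum_j\mathbf 1_{A_j}h^{(j)}\gamma$, summed over the retained ladders.
Then $\nu\le\gamma$, and Propositions~\ref{prop:run} and \ref{prop:sep} give
\[
 \int\nu\ge\sum_{j\text{ relevant}}\Big(\int h^{(j)}\gamma_j-\eta Z_j\Big)\ge(1-4\eta)Z .
\]
An accepted point has density $\nu/\int\nu$, which is within $4\eta$ of $\pi$ in total variation.
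The acceptance probability is $S^{-1}\int\nu\ge\tau/(2L)$.
With probability at least $1-\eta$, polynomially many trials therefore produce an accepted point and estimate $\int\nu$ to relative error $\eta$.
\end{proof}

\subsection{The lower bounds}

The lower bounds are vacuous for bounded $d$ if $C$ is large enough, so we assume that $d$ is large.
It suffices to treat $L=2$, because a component can be split into equal copies.

\begin{proof}[Proof of Proposition~\ref{prop:mask}]
Fix a smooth function $\zeta\ge0$ with $\zeta(t)=e^t$ for $t\le0$ and $\zeta(t)=0$ for $t\ge1$.
This function and its first two derivatives are bounded.
Put
\[
 W=d^9(1+|x|^2),\qquad Y=\log(WH/G),\qquad m=\zeta(Y)/W,\qquad \gamma_1=(1-m)G .
\]
Outside $V$ we have $Y<0$, so $mG=H$ and $\gamma_1+H=G$.

The gradient of $Y$ is $Cd$-Lipschitz and satisfies $|\nabla Y|\le1+2\kappa(|x|+d^2)\le Cd^3\sqrt{1+|x|^2}$.
The first two derivatives of $1/W$ are bounded by $C/W$.
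Hence, almost everywhere,
\[
 m+|\nabla m|+\|\nabla^2m\|\le\frac{Cd^6(1+|x|^2)}{W}=Cd^{-3}.
\]
Thus $\log(1-m)$ has a gradient that is bounded by $d^{-2}$ and is $d^{-2}$-Lipschitz.
The stated properties of $\gamma_1$ follow.
Finally, $\int_{V^c}H\le d^{-9}\int G\le0.01$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cone}]
On the axis $y=0$, the values of $G$ and $H_u$ do not depend on $u$.
There the gradients of $G$, $H_u$ and $|x|^2$ with respect to $y$ vanish.
So the values of $\gamma_1$ on the axis do not depend on $u$, and its gradient with respect to $y$ vanishes there too.
The maximizer of $\gamma_1$ along the axis is therefore a critical point, hence its mode, and it does not depend on $u$.

Integrate the bound \eqref{eq:shear} over $\{s\ge\delta r\}$, and apply the shear.
This gives $\int e^{-f_u}\ge\frac12(2\pi/\sqrt\kappa)^{(d-1)/2}$.
Therefore
\[
 \frac{H_u(x)}{G(x)}\le\frac{2\sqrt\kappa}{\lambda}\Big(\frac{\sqrt\kappa}{b}\Big)^{(d-1)/2}\exp\Big\{-\frac{\xi^2}{2d}+\frac{b|y|^2}{2}-f_u(y)\Big\}.
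\]
We will also use
\begin{equation}\label{eq:elem}
 1+|x|^2\le2d\,e^{|x|^2/(2d)}.
\end{equation}
By these two bounds and \eqref{eq:margin}, every $x\in V$ satisfies
\[
 1\le\frac4d\exp\Big\{\frac{(b+1/d)|y|^2}{2}-f_u(y)\Big\}.
\]
The exponent must be strictly positive, which is the assertion.
\end{proof}

\begin{lemma}\label{lem:hide}
Apply Proposition~\ref{prop:mask} with a fixed $G$ and a random $H$, and let $\gamma=\gamma_1+H$.
Suppose that the information given to the algorithm does not depend on $H$, and that $\Pr(x\in V)\le p$ for every fixed $x$.
If an algorithm samples from all these targets with accuracy $1/4$ using $N$ local queries, then $N+1\ge1/(5p)$.
The same holds for an algorithm that integrates all these targets, and $G$ itself, with accuracy $1/4$.
\end{lemma}

\begin{proof}
Run the algorithm on $G$ for at most $N$ queries, with internal randomness independent of $H$.
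With probability at least $1-(N+1)p$, neither a query nor the returned point lies in $V$.
Since $V$ is closed, the run on $\gamma$ with the same randomness is then identical.
So for some $H$, the point returned on $\gamma$ lies in $V$ with probability at most $(N+1)p$.
But $Z\le2$ and $\int_VH\ge0.99$, so $\pi(V)\ge0.49$.
Hence $(N+1)p\ge0.24$.

For integration, $G$ has mass one and $\gamma$ has mass at least $1.99$, so no answer is acceptable for both.
The two runs must then differ with probability at least $1/2$, which forces $Np\ge1/2$.
\end{proof}

We also need a bound on spherical caps.
If $u$ is uniform on the unit sphere of $\R^m$ and $0\le\phi_1\le\pi/2$, then for every fixed nonzero vector $y$,
\begin{equation}\label{eq:cap}
 \Pr\{\text{the angle between $y$ and $u$ is at most }\phi_1\}\le\sin^{m-1}\phi_1 .
\end{equation}
To see this, substitute $\sin\phi=t\sin\phi_1$ in $\int_0^{\phi_1}\sin^{m-2}\phi\,\di\phi$ and compare with the case $\phi_1=\pi/2$.

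\begin{proof}[Proof of Theorem~\ref{thm:unknown}(b)]
We may assume $\kappa\ge1+4/d$, since otherwise $\kappa^{d/2}$ is bounded.
Let $G=\varphi_{0,1+1/d}$ and $H=\varphi_{a,\kappa}$, where $a$ is uniform on the sphere of radius $d^2$.
The mode of $\gamma_1$ has norm at most $d^{-2}$, so Assumption~\ref{as:unknown} holds.

Put $b=1+2/d$.
By \eqref{eq:elem}, every $x\in V$ satisfies
\[
 b|x|^2-\kappa|x-a|^2\ge-d\log\kappa-2\log(2d^{10})\ge-d^3 .
\]
This excludes $\ip xa\le0$, where the left side is at most $-\kappa d^4$.
On a ray at an angle $\phi<\pi/2$ from $a$, the maximum of the left side is $\kappa d^4\{\kappa\cos^2\phi/(\kappa-b)-1\}$.
Therefore $\cos^2\phi\ge(1-b/\kappa)\{1-1/(\kappa d)\}$, and so $\sin^2\phi\le(1+3/d)/\kappa$.
By \eqref{eq:cap}, Lemma~\ref{lem:hide} applies with $p=e^{3/2}\kappa^{-(d-1)/2}$.
The density $G=G/2+G/2$ is itself an admissible target, so both tasks are covered.
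\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}(b)]
Let $t=30(\log d)/d\le1/4$.
We may assume $\rho^2\ge1+4t$, since otherwise $\rho^d\le d^{60}$.
Then
\begin{equation}\label{eq:regime}
 \delta^2\ge2t\rho^2,\qquad \sqrt\kappa-1\ge\delta\ge4t .
\end{equation}
Let $b=\sqrt\kappa(1+t)$, which lies in $[1+t,\kappa-t]$.
Take $G=\varphi_{0,b}$ and $H=H_u$, with $u$ uniform on the unit sphere of $\R^{d-1}$.
Condition \eqref{eq:margin} holds, even with $\lambda=1/2$.
The gradients of $G$, $H_u$ and $|x|^2$ vanish at zero, so both components have mode zero.
In particular, $\gamma$ has a negative radial derivative away from the origin, which is its only critical point.

By Proposition~\ref{prop:cone}, every point of $V$ has $A(\phi)<\sqrt\kappa(1+2t)$.
For $\phi_0\le\phi\le\pi/2$ and $v=\cot\phi$, the equality in \eqref{eq:shear} reads
\[
 \frac{A(\phi)}{\sqrt\kappa}=1+\frac{\delta^2-2\delta v}{1+v^2}.
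\]
Define $\phi_1$ by $\cot\phi_1=v_1:=\delta/2-t\rho^2/\delta$.
By \eqref{eq:regime}, $0\le v_1\le\delta/2<\cot\phi_0$, so $\phi_0\le\phi_1\le\pi/2$.
At $v_1$ the numerator above is $2t\rho^2$, and the denominator satisfies
\[
 \rho^2(1-t)\le1+v_1^2\le\rho^2 .
\]
Hence $A(\phi_1)\ge\sqrt\kappa(1+2t)$.
Since $A$ is nondecreasing, $V\subset\{\phi<\phi_1\}$.
Now $\sin^2\phi_1=1/(1+v_1^2)$, so by \eqref{eq:cap} we can apply Lemma~\ref{lem:hide} with
\begin{equation}\label{eq:p}
 p=\{\rho^2(1-t)\}^{-(d-2)/2}\le d^C\rho^{-d}.
\end{equation}
The density $G$ is an admissible target with the same modes, so both tasks are covered.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separated}(b)]
We keep $H=H_u$, whose mode is zero, and move the mode of the mask along the first coordinate vector $e_1$.
By Proposition~\ref{prop:cone}, the modes given to the algorithm will not depend on $u$.
As before, we may assume \eqref{eq:regime}.

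\emph{Case $\kappa\le3^{16}$.}
Keep $t$ and $b$ from the previous proof.
The function
\[
 \chi(x)=\tfrac12\big(\tfrac14-|x-e_1/4|^2\big)_+^3
\]
is supported in the unit ball and satisfies $0\le\chi\le1$, $\|\nabla^2\chi\|\le1$ and $|\nabla\chi(0)|\ge c$.
Put $\sigma=(\sqrt\kappa-1)/4$ and $r_0=\frac12\sqrt{d/b}$, and let
\[
 G(x)\propto\varphi_{0,b}(x)\exp\{\sigma r_0^2\chi(x/r_0)\}.
\]
By \eqref{eq:regime}, the curvature of $-\log G$ lies in $[b-\sigma,b+\sigma]\subset[1+t,\kappa-t]$.
The exponential factor is at most $e^{d/16}$, and it equals one outside the ball of radius $r_0$.
Under $\varphi_{0,b}$ that ball has probability at most $(e^{3/4}/4)^{d/2}\le e^{-0.3d}$, by the Chernoff bound for a chi-squared variable.
Hence $G\ge\varphi_{0,b}/2$, and the derivation of \eqref{eq:p} applies unchanged.

The mode $a_1$ of $\gamma_1$ satisfies
\[
 \kappa|a_1|\ge|\nabla\log\gamma_1(0)|\ge c\sigma r_0-d^{-2}.
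\]
Since $\kappa$ is bounded and $\sigma\ge t$, it follows that $|a_1|\ge c(\kappa-1)\sqrt d\ge c\sqrt{d\log\rho}$.

\emph{Case $\kappa>3^{16}$.}
Put $b=\kappa^{3/4}$ and $\xi_0=\sqrt{d(\log\kappa)/40}$, and let
\[
 G(\xi,y)\propto\exp\{-(\xi-\xi_0)^2-b|y|^2/2\}.
\]
The curvature of $-\log G$ lies in $[2,b]$.
Since $(\xi-\xi_0)^2\le b\xi^2/2+2\xi_0^2$, we have $G\ge\lambda\varphi_{0,b}$ with $\lambda=b^{-1/2}\kappa^{-d/20}$.
Condition \eqref{eq:margin} holds because $(b/\sqrt\kappa)^{(d-1)/2}=\kappa^{(d-1)/8}$.
The mode of $\gamma_1$ is within $d^{-2}$ of $\xi_0e_1$, so $|a_1|\ge c\sqrt{d\log\rho}$.

On $V$ we have $A(\phi)<b+1/d$.
This forces $(\phi-\phi_0)_+\le\arcsin(\sqrt2\,\kappa^{-1/8})$.
Thus $\phi<\pi/2$ and
\[
 \sin\phi\le\kappa^{-1/4}+\sqrt2\,\kappa^{-1/8}\le\kappa^{-1/16}\le\rho^{-1/4}.
\]
By \eqref{eq:cap}, we may take $p=\rho^{-(d-2)/4}$.

In both cases Lemma~\ref{lem:hide} gives the stated bound.
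\end{proof}

\end{document}
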